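# Two Imprecise Sigmoidal Neurons Can Implement Every Deterministic Finite-State Automaton

Claude

*Autonomous unpublished manuscript*

Abstract. Known encodings of deterministic finite-state automata (DFAs) in sigmoidal recurrent networks either add neurons as the automaton grows or depend on exact weights. We prove that neither is necessary if a DFA symbol may be presented as a block of input symbols. There is *one* second-order network with *two* sigmoidal state neurons, and a constant $W>0$, with the following property. Every DFA with $n$ states has a block code of length $n^{O(1)}$ under which the network stably implements it on strings of arbitrary length. The same code works when all weights and biases are changed by arbitrary fixed amounts of size at most $W$. The errors are never measured, and $W$ does not depend on $n$. Thus fixed weight errors place no bound on the memory of a sigmoidal network, whereas fluctuating errors do. One neuron does not suffice. The proof constructs a substitution on input words under which arbitrary small analytic errors in a set of nonlinear maps converge to zero, up to a change of coordinates.

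Categories and Subject Descriptors: F.1.1 [**Computation by Abstract Devices**]: Models of Computation

General Terms: Reliability, Theory

Additional Key Words and Phrases: Analog computation, automata, recurrent neural networks, renormalization, self-correcting sequences, weight noise

## 1. *Introduction*

1.1. MOTIVATION. An analog neural network suffers from two kinds of imprecision. Its signals fluctuate from one step to the next, and its weights differ permanently from their intended values because of manufacturing tolerances or rounding. The first kind limits a network of given size to a bounded number of distinguishable states.

One might expect the same of the second kind. Many states can be stored in a few neurons only by placing them close together. A fixed weight error then displaces the state, at every step, by far more than the distance between neighboring states. Moreover, the error is unknown to whoever supplies the input.

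We show that this expectation is wrong. A fixed error recurs, and the input can be arranged so that its occurrences cancel. This can be done to any accuracy, by a single input, for all errors in a fixed ball. As a result, one uncalibrated network with two neurons can serve as any finite-state automaton.

1.2. BACKGROUND. Omlin and Giles [1996] encoded an $n$-state DFA in a second-order network with $n+1$ sigmoidal neurons and proved stability for strings of any length. With analog hardware and rule refinement in mind, they also allowed the unprogrammed weights to take arbitrary fixed values in an interval $[-W,W]$. At a given weight strength, their interval shrinks as $n$ grows. Stable encodings were extended to other architectures by Carrasco et al. [2000], and tolerance to weight noise in large attractor networks was studied by Cotteret et al. [2024]. For hard-limiting neurons, the work of Alon et al. [1991], Indyk [1995], and Horne and Hush [1996] reduced the size to $O(\sqrt n)$. In all these constructions, the network grows with the automaton.

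Networks of fixed size can simulate Turing machines [Siegelmann and Sontag 1995; Kilian and Siegelmann 1996], but those simulations rely on exact weight values or exact relations among weights. Casey [1996] and Maass and Orponen [1998] proved that noise in the state reduces a bounded analog system to a finite automaton. Their arguments need a new perturbation at each step, and so they leave open the effect of fixed errors. To our knowledge, no sigmoidal network was known to hold arbitrarily many states that can be written and read by the same inputs throughout an open set of weights.

We first define block codes and review the error cancellation methods on which we build. We then describe the network, prove that it is stable, and compare it with other encodings.

## 2. *Finite State Automata*

Let $M=\langle\Sigma,Q,q_1,F,\delta\rangle$ be a DFA with alphabet $\Sigma$, states $Q=\{q_1,\dots,q_n\}$, start state $q_1$, accepting states $F$, and transition function $\delta$. We assume $n\ge2$.

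A *block code* over an alphabet $\Gamma$ consists of words $\alpha,\omega\in\Gamma^*$ and a word $\varphi(a)\in\Gamma^*$ for each $a\in\Sigma$. It presents the string $a_1\cdots a_m$ as

$$\alpha\,\varphi(a_1)\cdots\varphi(a_m)\,\omega .$$

The *length* of the code is the length of its longest word. The block for a symbol is the same wherever that symbol occurs. The encoder therefore remembers nothing about the string, and the current DFA state must be held by the network.

## 3. *Self-Correcting Sequences*

This section summarizes earlier work on the cancellation of fixed errors. Composite pulses in magnetic resonance are products of imprecise rotations that are more accurate than their factors [Levitt 1986]. Viola and Knill [2003] averaged errors by following an Eulerian circuit in the Cayley graph of a finite group. Bouland and Giurgică-Tiron [2021] constructed self-correcting words in $SU(d)$ and $SL(d,\mathbb C)$ that need no exact inverses. Related results for continuous controls are known as ensemble controllability [Agrachev et al. 2016].

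The closest result is Lemma 2 of Chen [2026]. It gives a substitution that turns independent small errors in a universal set of unitary gates into one common change of basis, to first order, and iterates that substitution. Our proof has the same outline, and it uses the Eulerian circuits of Viola and Knill.

Two new difficulties arise for neural networks. First, compositions of sigmoidal maps do not lie in a finite-dimensional group, so the errors are unknown *functions*. Second, there are errors of gain. If every letter of a word of linear maps is too large by a factor $1+\epsilon$, no rearrangement cancels the excess.

We treat the first difficulty by moving the computation to ever smaller regions of the state space, where the errors are nearly polynomial. We treat the second with projective maps, whose Jacobians vary from point to point. The emergence of projective maps under magnification is familiar from circle maps [Khanin and Vul 1991]. The calculation in Section 5.4 is an instance of the cocycle criterion for rigidity of Weil [1964].

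## 4. *Second-Order Networks*

4.1. NETWORK CONSTRUCTION. We use the network model of Omlin and Giles [1996], with unary input encoding and two state neurons. When the $k$th symbol of $\Gamma$ is read, the state changes according to

$$S_i\ \leftarrow\ \sigma\Big(b_i+\sum_{j=1}^2W_{ijk}S_j\Big)\quad(i=1,2),\qquad \sigma(u)=\frac1{1+e^{-u}}. \tag{1}$$

An input is accepted if $S_1>1/2$ at its end. Our network has biases $(-4,-\ln3)$ and initial state $s^*=(1/2,1/4)$. Its finite alphabet and its weights are chosen in Section 5.7.

*Definition* 4.1.1. A *$W$-noisy copy* of a network is obtained by changing each weight, each bias, and each component of the initial state by at most $W$. The changes are arbitrary and do not vary with time.

Near $s^*$, suitable input words will approximate thirteen maps of the plane, called *gates*. With $z=(x,y)$, they are

$$X(z)=(-x,y),\qquad R(z)=(y,x),\qquad T(z)=(x+1,y),\qquad L(z)=(x+y,y),$$

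$$D_2(z)=(x,2y),\qquad D_3(z)=(x,3y),\qquad P(z)=\frac{z}{1+x/36},\qquad N(z)=(x,y+x^2),$$

together with the inverses of $T,L,D_2,D_3,P$. An inverse is a separate gate and has its own error. The twelve gates other than $N$ are called *projective*. We write $I$ for the identity, and we use the composite maps

$$Y(z)=(x,-y),\qquad T'(z)=(x,y+1),\qquad L'(z)=(x,y+x),$$

which are the conjugates of $X,T,L$ by $R$.

4.2. INTERNAL STATE REPRESENTATION.

*Definition* 4.2.1. A network *stably implements* $M$ under a block code if there are disjoint compact sets $K_1,\dots,K_n$ of network states such that:

(1) $\alpha$ takes the initial state into $K_1$;

(2) $\varphi(a)$ maps $K_i$ into the interior of $K_j$ whenever $\delta(q_i,a)=q_j$;

(3) from any point of $K_i$, the word $\omega$ leads to acceptance exactly when $q_i\in F$.

Such a network classifies all encoded strings correctly. In our construction, the sets $K_i$ are very small, and they lie in different places in different noisy copies. Only the code is shared.

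## 5. *Analysis*

5.1. OVERVIEW. Section 5.2 computes the error of a word of gates to first order. Sections 5.3 and 5.4 construct words that exactly cancel this error when it lies in certain finite-dimensional spaces. Section 5.5 shows that magnification brings an arbitrary analytic error close to those spaces. Section 5.6 combines the two operations into a substitution that contracts all errors.

We then obtain approximate gates from Eq. (1) in Section 5.7, and DFA transitions from accurate gates in Section 5.8. The main theorem is proved in Section 5.9.

5.2. PROPAGATION OF ERRORS. Let $z$ range over $\mathbb C^2$, with $|z|=\max(|x|,|y|)$ and $B_r=\{|z|<r\}$. A *field* is a holomorphic map into $\mathbb C^2$ that is real at real points. An *error tuple* $v$ assigns a bounded field $v_a$ to each gate $a$, and $\|v\|$ is the largest of their supremum norms. The domain of $v_a$ is $B_4$ unless stated otherwise. The corresponding *faulty gate* is $a\circ(I+v_a)$.

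Words are read from left to right. The *value* of $u=a_1\cdots a_m$ is the rational map $[u]=a_m\circ\cdots\circ a_1$. The same composition of faulty gates is written $[u]_v$. If $u$ contains no $N$, then $\bar u$ is the word obtained by reversing $u$ and inverting each letter. When no confusion can arise, a map also stands for a chosen word with that value.

The pullback of a field $\xi$ by a map $g$ is $g^*\xi=(Dg)^{-1}(\xi\circ g)$. The *first-order error* of $u$ is

$$E_u(v)=\sum_{i=1}^m[a_1\cdots a_{i-1}]^*v_{a_i}.$$

It is linear in $v$. If $[U]=I$, then

$$E_{uw}=E_u+[u]^*E_w,\qquad E_{gU^k\bar g}=E_{g\bar g}+k\,[g]^*E_U. \tag{2}$$

LEMMA 5.2.1. *Fix a word $u$ and a compact set of starting points. Suppose that the exact runs of $u$ from these points meet no pole and apply each gate $a$ inside the open domain of $v_a$. Then, uniformly on that set, as $\|v\|\to0$,*

$$[u]_v=[u]\circ\big(I+E_u(v)+O(\|v\|^2)\big).$$

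PROOF. Suppose that a prefix with value $g$ acts as $g\circ(I+w)$, where $w=O(\|v\|)$, and let $a$ be the next letter. Cauchy's estimate gives $Dv_a=O(\|v\|)$ near $g(z)$. Since $g$ is locally invertible,

$$(I+v_a)\big(g(z+w(z))\big)=g\big(z+w(z)+g^*v_a(z)+O(\|v\|^2)\big).$$

The lemma follows by induction on the length of the prefix. □

5.3. PROPERTIES OF TEST WORDS. We use two spaces of polynomial fields with real coefficients:

$$\mathfrak g=\{p+Az+\ell(z)z\},\qquad \mathfrak t=\{(c_1+c_2x,\ c_3+c_4x+c_5x^2+c_6y)\}.$$

Here $p$ is a vector, $A$ is a matrix, and $\ell$ is a linear form. The space $\mathfrak g$ is the Lie algebra of the projective group, so it is preserved by projective pullbacks. Put $\mathbb K=\mathbb Z[1/6]$. The projective gates are represented by matrices in $GL_3(\mathbb K)$. They therefore act on the eight coefficients of a field in $\mathfrak g$ by matrices over $\mathbb K$.

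Call a word *admissible* at a point if its exact run from that point applies $P^{\pm1}$ only inside $B_{12}$. This is an open condition.

The affine gates generate $GL_2(\mathbb Z)$, the maps $6^{-j}I$, and all translations $T_p(z)=z+p$ with $p\in\mathbb K^2$. Put

$$P_\ell(z)=\frac z{1+\ell(z)},\qquad\text{so that}\qquad P_\ell\circ P_{\ell'}=P_{\ell+\ell'}.$$

Contracting by $6^{-j}$, applying $P$, and expanding again gives $P_\ell$ with $\ell=6^{-j}x/36$. We call this word, and its conjugate by $R$, a *weak word*. For large $j$, a weak word and its formal inverse are admissible on any given bounded set. Products of weak words and their inverses give every $P_\ell$ with coefficients in $\mathbb K$, by words that fix $0$ at every step.

We treat two cases at once. Each has a finite-dimensional space $\mathcal D$ of error tuples.

*Case* I. Only words without $N$ are considered, and $\mathcal D$ consists of all choices of $v_a\in\mathfrak g$ for the projective gates.

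*Case* II. All words are considered, and $\mathcal D$ consists of the tuples with $v_N\in\mathfrak t$ and all other components zero.

*Definition* 5.3.1. A *test* is a word $U$ that is admissible at $0$, has value $I$, and satisfies $E_U(v)\in\mathfrak g$ for every $v\in\mathcal D$. Its *gain* is the linear functional

$$\tau_U(v)=\operatorname{div}E_U(v)(0)$$

on $\mathcal D$. The set of all gains is denoted by $\mathcal M$.

Gains add under concatenation. They have rational coefficients in the natural coordinates of $\mathcal D$. The next lemma shows that they can also be subtracted and divided.

LEMMA 5.3.2. *The set $\mathcal M$ is a $\mathbb K$-module. For every test $U$, it contains each coefficient of $E_U$, regarded as a functional on $\mathcal D$.*

PROOF. Let $g=T_p\circ P_\ell$, with $p$ and $\ell$ over $\mathbb K$. We have $g(0)=p$, $Dg(0)=I$, and $\det Dg=(1+\ell)^{-3}$. The transformation rule for the divergence gives

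$$\operatorname{div}(g^*\xi)(0)=\operatorname{div}\xi(p)+3\,\ell(\xi(p)). \tag{3}$$

If $U$ is a test and $p$ is close enough to $0$, then $gU^k\bar g$ is a test for every $k\ge0$.

We claim that the convex cone generated by $\mathcal M$ is a linear space. If it is not, then it lies in a half-space of its span. Hence some $v\in\mathcal D$ has $\tau_V(v)\ge0$ for all tests $V$, and $\tau_U(v)>0$ for some test $U$. The field $\xi=E_U(v)$ is nonzero. Choose $p\in\mathbb K^2$ near $0$ with $\xi(p)\ne0$, and then choose $\ell$ so that (3) is negative. By (2), the gain of $gU^k\bar g$ at $v$ is negative for large $k$. This contradiction proves the claim.

For $\phi\in\mathcal M$, the functional $-\phi$ is therefore a nonnegative combination of gains. The coefficients can be chosen rational, so $-k\phi\in\mathcal M$ for some integer $k\ge1$. Adding $(k-1)\phi$ shows that $-\phi\in\mathcal M$. Thus $\mathcal M$ is a group.

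By (2) and (3), the group $\mathcal M$ contains

$$\tau_{gU\bar g}-\tau_{g\bar g}=\operatorname{div}E_U(p)+3\,\ell(E_U(p)).$$

Subtract the same expression with $\ell=0$. Since $3$ is a unit of $\mathbb K$, all $\mathbb K$-multiples of both components of $E_U(p)$ lie in $\mathcal M$. For large $j$, this holds at every point $p$ of the grid $6^{-j}\{-1,0,1\}^2$. The coefficients of a quadratic polynomial are $\mathbb K$-linear combinations of its values on that grid. So $\mathcal M$ contains all $\mathbb K$-multiples of the coefficients of $E_U$, and hence those of $\tau_U$. □

LEMMA 5.3.3. *Let $r>0$. Every linear map $\mathcal D\to\mathfrak g$ whose eight coefficients lie in $\mathcal M$ equals $E_U$ for some test $U$ admissible on $\bar B_r$.*

PROOF. Let $\mathcal E_r$ be the set of maps $E_U$ given by such tests. It is closed under addition.

The gates $X$ and $R$ generate a group $G$ of order 8 that preserves $\bar B_r$. For $\xi\in\mathfrak g$,

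$$\sum_{k\in G}k^*\xi=4\operatorname{div}\xi(0)\,I. \tag{4}$$

The directed Cayley graph with edges $k\to X\circ k$ and $k\to R\circ k$ has an Eulerian circuit starting at $I$. Let $\Omega$ be the word that follows this circuit twice. By (4), $E_\Omega=4\tau_{XXRR}\,I$. If a test $V$ is inserted into $\Omega$ once at each of the eight vertices, the error becomes

$$4(\tau_V+\tau_{XXRR})\,I. \tag{5}$$

*The set $\mathcal E_r$ contains $\phi I$ for every $\phi\in\mathcal M$.* Let $C$ be a word of linear gates with value $I/6$. By Lemma 5.3.2, there are tests with

$$\tau_{V_1}=\phi/4-\tau_{XXRR},\qquad\tau_{V_2}=-\tau_{C\bar C}.$$

Linear pullbacks preserve the divergence at $0$. Hence $V=C^jV_1V_2^j\bar C^j$ has gain $\tau_{V_1}$. The words $V_1,V_2$ are admissible on a neighborhood of $0$ that does not depend on $j$, so $V$ is admissible on $\bar B_r$ for large $j$. Now use (5).

*The set $\mathcal E_r$ is a group.* Insert a test $U$, admissible on $\bar B_r$, at the seven vertices of $\Omega$ other than $I$. The error is $-E_U+4(\tau_U+\tau_{XXRR})I$, and the preceding step removes the second term.

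It follows from (2) that $[g]^*\mathcal E_{r'}\subseteq\mathcal E_r$ whenever $g\bar g$ is admissible on $\bar B_r$ and $[g](\bar B_r)\subseteq\bar B_{r'}$. We apply this to translations and weak words, using

$$T_p^*I=I+p,\qquad P_\ell^*I=I+\ell I,\qquad P_\ell^*p=p+\ell p+\ell(p)I+\ell(p)\,\ell I .$$

These identities show in turn that $\phi p$, $\phi\,\ell I$, and $\phi\,\ell p$ lie in $\mathcal E_r$ for every $\phi\in\mathcal M$ and $p\in\mathbb K^2$. Here $\ell$ is $6^{-j}x/36$ or $6^{-j}y/36$, with $j$ large in terms of $r$. The scalar factor can be absorbed into $\phi$. We have thus obtained $\phi$ times each of the eight basis fields of $\mathfrak g$. □

5.4. CANCELLATION OF POLYNOMIAL ERRORS. A common change of coordinates cannot be cancelled by any word, and it does no harm. To first order, it produces the error tuple

$$(\partial\xi)_a=\xi-a^*\xi,$$

for which $E_u(\partial\xi)=\xi-[u]^*\xi$. We show that everything else in $\mathcal D$ can be cancelled.

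LEMMA 5.4.1. *In Case* I *there is a linear map $\xi:\mathcal D\to\mathfrak g$ with the following property. Each projective gate $a$ is the value of a word $\kappa(a)$, without $N$ and admissible on $\bar B_6$, such that*

$$E_{\kappa(a)}(v)=(\partial\xi(v))_a\qquad(v\in\mathcal D).$$

PROOF. The coefficients of $v_a$ are functionals on $\mathcal D$. Reduce them modulo $\mathcal M$. This gives fields $c_a$ with coefficients in the $\mathbb K$-module $\mathcal D^*/\mathcal M$. By Lemma 5.3.2, $E_U(c)=0$ for every test $U$. This remains true if a tuple $\partial\xi$ is subtracted from $c$. We show that such subtractions make $c$ zero.

If $[u]=[w]$ and both $u\bar w$ and $w\bar w$ are admissible at $0$, then (2) gives $E_u(c)=E_w(c)$. In particular, $c$ extends to the group generated by the affine gates, with

$$c(g\circ f)=c(f)+f^*c(g).$$

Consequently,

$$g\circ f=f'\circ g\quad\text{and}\quad c(f)=c(f')=0\qquad\text{imply}\qquad f^*c(g)=c(g). \tag{6}$$

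*The group $G$.* Put $\xi_0=\frac18\sum_{k\in G}c(k)$. Averaging $c(k\circ f)=c(f)+f^*c(k)$ over $k$ gives $c(f)=\xi_0-f^*\xi_0$ for $f\in G$. Subtract $\partial\xi_0$, so that $c$ vanishes on $G$.

*Translations.* The gate $T$ commutes with $Y\in G$. By (6), $c(T)$ is invariant under $Y$, and so has the form

$$(d_1+d_2x+d_4x^2,\ d_3y+d_4xy). \tag{7}$$

Also $c(T')=R^*c(T)$. Since $T$ and $T'$ commute, $(T^*-1)c(T')=(T'^*-1)c(T)$. This equation reads

$$(d_3+d_4y,\ 0)=(0,\ d_3+d_4x),$$

so $d_3=d_4=0$. The relation $(X\circ T)^2=I$ then gives $d_2(2x+1)=0$. Thus $c(T)=(d_1,0)$. Subtracting $\partial(-d_1I)$ makes $c(T)$ zero and leaves $c$ zero on $G$. Now $c$ vanishes on all integer translations.

*Linear gates.* Let $A$ be $L$, $D_2$, or $D_3$. Then $A\circ T_p=T_{Ap}\circ A$ for $p\in\mathbb Z^2$. By (6), $c(A)$ is invariant under $T$ and $T'$, and hence is constant. Since $A$ commutes with $-I\in G$, this constant is zero. Therefore $c$ vanishes on the whole group generated by the affine gates.

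*The gate $P$.* It commutes with $Y$ and $L'$. Moreover, $P\circ T'=f'\circ P$, where $f'(z)=(x,\,y+1-x/36)$ is generated by the affine gates. The words expressing these relations are admissible at $0$, so (6) applies. Invariance under $Y$ gives $c_P$ the form (7). Invariance under $T'$ gives $d_3=d_4=0$, and invariance under $L'$ gives $d_1=d_2=0$. Finally, the test $PP^{-1}$ gives $c_{P^{-1}}=0$.

Choose representatives in $\mathcal D^*$ for the coefficients of the total field subtracted. This gives a linear map $\xi$ such that all coefficients of $(\partial\xi(v))_a-v_a$ lie in $\mathcal M$. By Lemma 5.3.3, this difference is the error of a test $U_a$ admissible on $\bar B_6$. Take $\kappa(a)=U_a\,a$. □

LEMMA 5.4.2. *In Case* II *there is a word $\kappa(N)$, admissible on $\bar B_6$, with value $N$ and with $E_{\kappa(N)}=0$ on $\mathcal D$.*

PROOF. Put $J(z)=(2x,4y)$. The maps $N,Y,T,T',L',J$ and their inverses preserve $\mathfrak t$. Each is the value of a word without $P^{\pm1}$, since $N^{-1}=Y\circ N\circ Y$. Let $U$ be a product of these words with value $I$. Then $E_U\in\mathfrak t$; call its coefficients $c_1,\dots,c_6$. For $g=Y$, $Y\circ T$, and $Y\circ J$, the errors of $UgU\bar g$ are, respectively,

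$$(2c_1+2c_2x,\ \ 2c_6y),$$

$$(2c_1+c_2+2c_2x,\ \ -c_4-c_5-2c_5x+2c_6y),$$

$$(\tfrac32c_1+2c_2x,\ \ \tfrac34c_3+\tfrac12c_4x+2c_6y).$$

These fields are affine, so the three words are tests. Lemma 5.3.2 now shows that all of $c_1,\dots,c_6$ lie in $\mathcal M$.

For $f\in\{T,T',J\}$ we have $N\circ f=f'\circ N$, where $f'$ is $(x+1,\,y+2x+1)$, $T'$, or $J$, respectively. Complete the words $fN$ and $Nf'$ by the same suffix to words of the kind just considered. Their errors differ by $f^*v_N-v_N$. Modulo $\mathcal M$, the field $v_N$ is therefore invariant under $T$ and $T'$, and hence constant. Invariance under $J$ makes this constant zero, because $1/2$ and $3/4$ are units of $\mathbb K$. Thus every coefficient of $v_N$ lies in $\mathcal M$.

Let $\mu$ be the coefficient of $x^2$ in $v_N$. By Lemma 5.3.3, there are tests $V,V'$, admissible on $\bar B_{42}$, with the affine errors

$$E_V=-v_N+\mu\,(0,\,y+x^2),\qquad E_{V'}=-\mu\,(0,y).$$

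Since $N^*(0,y)=(0,\,y+x^2)$, the word $\kappa(N)=VNV'$ has error zero. □

The words $\kappa(a)$ are now fixed. Put $r_a=12$ for $a=P^{\pm1}$. For the other gates, choose $r_a$ so large that the exact runs of all these words from $\bar B_6$ stay in $B_{r_a}$. Let $\mathcal W$ be the space of error tuples whose component at $a$ is defined on $B_{r_a}$. Then $w\mapsto(E_{\kappa(a)}(w))_a$ is a bounded linear map from $\mathcal W$ to the error tuples on $B_6$.

5.5. MAGNIFICATION. The homogeneous quadratic fields form a space $\mathcal Q=\mathcal Q_1\oplus\mathcal Q_0$. The summand $\mathcal Q_1=\{\ell I\}$ lies in $\mathfrak g$, and $\mathcal Q_0$ consists of the fields with divergence zero. As representations of $SL_2(\mathbb Z)$, these are the binary linear forms and the binary cubic forms. They are absolutely irreducible and not isomorphic.

By the Jacobson density theorem over $\mathbb Q$, the projection onto $\mathcal Q_1$ is a rational combination of pullbacks by integer matrices. Since $(-I)^*=-1$ on $\mathcal Q$, all coefficients can be made positive. We can therefore fix matrices $A_i\in GL_2(\mathbb Z)$ and positive integers $k_i,k$ such that

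$$\sum_ik_iA_i^*=k\ \text{ on }\mathcal Q_1,\qquad\sum_ik_iA_i^*=0\ \text{ on }\mathcal Q_0. \tag{8}$$

Let $s$ be a large integer, and put $t=2^{-s}$ and $Z=t^2I$. Write an error tuple as $v=(v',v_N)$, where $v'$ consists of the components at the projective gates.

LEMMA 5.5.1. *For all large $s$ there are words $\zeta(a)$ with value $Z\circ a\circ Z^{-1}$, whose exact runs from $Z(\bar B_{r_a})$ stay in $B_3$, with the following properties on $B_{r_a}$. The implied constants do not depend on $s$.*

(1) *If $a$ is projective, then $\zeta(a)$ contains no $N$, and $Z^*E_{\zeta(a)}(v)=d_a(v')+O(st\|v'\|)$ for a bounded linear map $d_a$ into $\mathfrak g$.*

(2) *If $v'=0$, then $Z^*E_{\zeta(N)}(v)$ is within $O(t\|v_N\|)$ of a field in $\mathfrak t$.*

PROOF. By Taylor's formula, uniformly on bounded sets,

$$Z^*v_a=g_a+t^2q_a+O(t^4\|v_a\|), \tag{9}$$

where $g_a\in\mathfrak g$ and $q_a\in\mathcal Q_0$ depend linearly on $v_a$, and $q_a=O(\|v_a\|)$. The field $g_a$ may be large.

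*Linear gates.* Take $\zeta(a)=a$ and use (9).

*Translations.* The word $L_t=D_2^{-s}LD_2^{s}$ has value $(x+ty,\,y)$. Suppose that $u$ translates by $(c,0)$, and put $u'=RuR$. Then $u'L_t\bar u'\bar L_t$ translates by $(tc,0)$. Apply this construction twice, starting from $T^{\pm1}$, to obtain $\zeta(T^{\pm1})$.

This word has length $O(s)$. Each prefix is an affine map that takes $0$ into $B_2$, and its linear part $A$ satisfies $\|A\|=O(1)$ and $\|A^{-1}\|=O(1/t)$. On a fixed neighborhood of $0$, the second derivatives of the first-order error are therefore $O(s\|v'\|/t)$. Pullback by $Z$ multiplies second derivatives by $t^2$. The result is an affine field plus $O(st\|v'\|)$.

*The gates $P^{\pm1}$.* We treat $P$; its inverse is treated in the same way. The required value is $P^{1/t^2}$. A *round* is the word

$$\prod_i\big(A_i\,P^{k_i/t}\,\bar A_i\big).$$

Since $A^{-1}\circ P_\ell\circ A=P_{\ell\circ A}$, the first equation in (8) shows that a round has value $P^{k/t}$. Let $\zeta(P)$ consist of $\lfloor1/(kt)\rfloor$ rounds, followed by the fewer than $k/t$ copies of $P$ that are still needed.

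Work in the coordinates given by $Z$. There the letter $P$ acts as $P_{t^2x/36}$, and the errors are given by (9). Every prefix has the form $A\circ P_\ell$, where $A$ belongs to a fixed finite set and $\ell=\lambda x/36+O(t)$ with $0\le\lambda\le1$. On $\bar B_{12}$, these maps and the inverses of their derivatives are uniformly bounded.

The terms $g_a$ in (9) contribute a field in $\mathfrak g$, because all prefixes are projective. The remainders contribute $O(t^2\|v'\|)$, because there are $O(t^{-2})$ letters. There are only $O(1/t)$ linear letters and final copies of $P$, so their terms $t^2q_a$ contribute $O(t\|v'\|)$.

It remains to consider the terms $t^2q_P$ inside the rounds. Let $g$ be the value of the prefix that precedes a round. In the $i$th group of that round, each $P$ is preceded by a prefix that differs from $A_i\circ g$ by $O(t)$, as does its derivative. The round therefore contributes

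$$t^2\cdot\frac1t\Big(g^*\sum_ik_iA_i^*q_P+O(t\|v'\|)\Big)=O(t^2\|v'\|),$$

by the second equation in (8). Summing over the rounds gives $O(t\|v'\|)$.

*The gate $N$.* Take $\zeta(N)=D_2^{-2s}ND_2^{2s}$. If $v'=0$ and $v_N=(f_1,f_2)$, then

$$Z^*E_{\zeta(N)}(v)=\big(t^{-2}f_1(t^2x,t^4y),\ \ t^{-4}f_2(t^2x,t^4y)\big).$$

The Taylor terms outside $\mathfrak t$ sum to $O(t^2\|v_N\|)$.

For the translation words, the runs from $Z(\bar B_{r_a})$ stay within $O(t^2)$ of $B_2$. For all other words, they stay within $O(t^2)$ of $0$. □

5.6. ERROR DYNAMICS UNDER AN ITERATED SUBSTITUTION. Let $\theta(a)$ be the word obtained from $\kappa(a)$ by replacing each letter $b$ with $\zeta(b)$. We extend $\theta$ to words letter by letter.

THEOREM 5.6.1. *The integer $s$ and constants $\epsilon_0,C_0>0$ can be chosen so that the following holds. For every error tuple with $\|v\|\le\epsilon_0$, there are error tuples $v^0=v,v^1,v^2,\dots$ and maps $h_j=t^2(I-\xi_j)$, with $\xi_j\in\mathfrak g$, such that*

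$$\|v^j\|+\|\xi_j\|\le C_0\,2^{-j}\|v\| \tag{10}$$

*and, for every gate $a$,*

$$[\theta(a)]_{v^j}\circ h_j=h_j\circ[a]_{v^{j+1}}\qquad\text{on }B_4. \tag{11}$$

*The left side of* (11) *applies gates only at points of $B_4$. The substitution $\theta$ does not depend on $v$.*

PROOF. Fix a large $s$, and let $v$ be small in terms of $s$. By Lemmas 5.2.1 and 5.5.1, the maps $Z^{-1}\circ[\zeta(a)]_v\circ Z$ are faulty gates. Their error tuple $w\in\mathcal W$ satisfies

$$w_a=Z^*E_{\zeta(a)}(v)+O_s(\|v\|^2).$$

A second application of Lemma 5.2.1 gives, on $B_6$,

$$Z^{-1}\circ[\theta(a)]_v\circ Z=[\kappa(a)]_w=a\circ\big(I+E_{\kappa(a)}(w)+O_s(\|v\|^2)\big). \tag{12}$$

All the original gates in this composition are applied inside $B_4$.

Apply the linear map of Lemma 5.4.1 to the tuple $(d_a(v'))_a$, and call the result $\xi$. Then $\xi=O_s(\|v'\|)$, so $I-\xi$ has a local inverse close to $I$ on $B_{50}$. Precompose (12) with $I-\xi$, and follow it by that inverse. This defines faulty gates on $B_4$, with an error tuple $v^+$. To first order, the conjugation subtracts $\partial\xi$ from the error.

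Thus $v^+=\Lambda v+O_s(\|v\|^2)$ for a bounded linear operator $\Lambda$. At the projective gates, Lemma 5.4.1 shows that the fields $d_a(v')$ contribute exactly $\partial\xi$, which has just been removed. Only the remainder in Lemma 5.5.1(1) is left. If $v'=0$, then $\xi=0$, and Lemma 5.4.2 removes the field in $\mathfrak t$ from Lemma 5.5.1(2). Hence

$$\|(\Lambda v)'\|\le Cst\,\|v'\|,\qquad\|(\Lambda v)_N\|\le Cst\,\|v_N\|+C_s\|v'\|,$$

with $C_s\ge1$. The constant $C$ does not depend on $s$, because the words $\kappa(a)$ were fixed before $s$ was chosen.

Now fix $s$ with $Cst\le1/8$. In the equivalent norm

$$\|v\|_*=\max\Big(\|v'\|,\ \frac{\|v_N\|}{8C_s}\Big),$$

the operator $\Lambda$ has norm at most $1/4$. Consequently $\|v^+\|_*\le\frac12\|v\|_*$ for all sufficiently small $v$. Iterating $v\mapsto v^+$ proves the theorem. □

We call the faulty gates with errors $v^j$ the gates of *level* $j$. Put $\Psi_j=h_0\circ\cdots\circ h_{j-1}$. If $\epsilon_0$ is small, each $h_j$ embeds $B_4$ into itself, and so does $\Psi_j$. Induction on (11) gives

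$$[\theta^j(u)]_v\big(\Psi_j(z)\big)=\Psi_j\big([u]_{v^j}(z)\big) \tag{13}$$

whenever the level-$j$ run of $u$ from $z$ stays in $B_4$.

5.7. GATES FROM SIGMOIDAL DISCRIMINANTS. Theorem 5.6.1 needs the original gates only to a fixed accuracy. Two neurons can supply this.

LEMMA 5.7.1. *For every $\epsilon>0$ there are a two-neuron network of the form* (1) *over a finite alphabet, numbers $\rho,W>0$, and an input word for each gate, with the following property. In the coordinates $S=s^*+\rho z$, these words act in every $W$-noisy copy as faulty gates with $\|v\|<\epsilon$.*

PROOF. Let $e_1,e_2$ be the unit vectors. Let $\Delta=\operatorname{diag}(1/4,\,3/16)$, the derivative of $\sigma$ at $\sigma^{-1}(s^*)$. Our biases are $\sigma^{-1}(s^*)-\Delta^{-1}e_1$. In the unscaled coordinates $S=s^*+z$, a symbol with weight matrix $\Delta^{-1}A$ therefore acts as

$$z\mapsto f(Az+As^*-e_1),\qquad\text{where}\quad f(z)=z+\tfrac43(0,y^2)+O(|z|^3). \tag{14}$$

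For the moment, we allow every matrix $A$ as a symbol.

Call $A$ *balanced* if it is invertible and $As^*=e_1$. A word of balanced symbols fixes $0$. Every invertible $B$ for which $Bs^*$ is not parallel to $e_1$ is the linear part of such a word. Indeed, let $A_2$ send $(s^*,e_1)$ to $(e_1,Bs^*)$, and put $A_1=A_2^{-1}B$.

If a balanced word $U=A_1\cdots A_m$ has linear part $I$, then its quadratic part is

$$q_U=\tfrac43\sum_{i=1}^m(A_i\circ\cdots\circ A_1)^*(0,y^2).$$

These parts add under concatenation, so the closure $\mathcal C$ of their positive multiples is a convex cone. Placing $U^k$ between words with linear parts $B$ and $B^{-1}$ gives the quadratic part $kB^*q_U$ plus a term independent of $k$. Thus $\mathcal C$ is invariant under a dense set of invertible matrices, and hence under all of them. Taking $B=-I$ shows that $\mathcal C$ is a linear space.

For $\lambda\ne0$, let $C_1$ send $(e_1,s^*)$ to $(s^*,\lambda e_2)$, and let $C_2$ send $(e_1,s^*)$ to $(\lambda e_2,e_1)$. The three symbols $C_1^{-1}$, $C_2^{-1}C_1$, $C_2$ are balanced, and the word they form has linear part $I$. Its quadratic part is $4/3$ times

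$$\frac{(y-x/2)^2}{16\lambda^2}\,(4\lambda e_2-2s^*)+\frac{x^2}{16}\,(4e_1-2\lambda e_2)+y^2e_2 .$$

The coefficient of $\lambda^{-1}$ shows that $(y-x/2)^2e_2\in\mathcal C$. Up to scalars, its linear pullbacks are all the fields $\ell^2p$ with $\ell(p)\ne0$. These span $\mathcal Q$, so $\mathcal C=\mathcal Q$.

Now use the coordinates $S=s^*+\rho z$, and let $\rho\to0$. A balanced word with linear part $B$ converges to $B$ uniformly on $\bar B_4$. If $\rho A'$ is added to its last matrix, the limit becomes $Bz+A's^*$, by (14). Thus every affine gate can be approximated arbitrarily well.

The gates $N$ and $P^{\pm1}$ are the time-one maps of the quadratic fields $(0,x^2)$ and $\mp(x/36)I$. Approximate such a field by $c\,q_U$, with $c>0$. In the scaled coordinates, $U$ acts as $I+\rho q_U+O(\rho^2)$. By the convergence of Euler's method, $U^{\lfloor c/\rho\rfloor}$ tends to the time-one map of $c\,q_U$, uniformly on $\bar B_4$.

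Choose one $\rho$ small enough for all thirteen gates, and keep only the finitely many symbols used. The resulting maps are holomorphic near $\bar B_4$ and depend continuously there on the weights and biases. This gives $W$. □

5.8. DFA STATE TRANSITIONS. Let $\gamma$ be a power of $1/2$ that is at most $1/(8n)$ and below a sufficiently small absolute constant. We can choose it with $1/\gamma=O(n)$. State $q_i$ is represented by the real rectangle

$$\Pi_i=\{|x-4i\gamma|\le\gamma/4,\ \ |y|\le1\}.$$

Call a run *accurate* if the current point is displaced by at most $\gamma^{25}$ before each gate.

LEMMA 5.8.1. *There are words of gates, of length $n^{O(1)}$, whose accurate runs stay in $B_4$ and have the following effects.*

(1) *For each map $f$ of $\{1,\dots,n\}$ into itself, a word $u_f$ takes every $\Pi_i$ into the interior of $\Pi_{f(i)}$.*

(2) *A word $u_{\rm in}$ takes every real point of $B_1$ into $\Pi_1$.*

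(3) *A word $u_{\rm out}$ takes $\Pi_i$ to within $1/4$ of $(1/2,0)$ if $q_i\in F$, and to within $1/4$ of $(-1/2,0)$ otherwise.*

PROOF. We build three operations.

*Shift.* Contracting $y$ by $\gamma^5$ and applying $T'$ sets $y=1+O(\gamma^5)$. A further contraction sets $y=\gamma+O(\gamma^6)$. For an integer $m$ with $|m|\le1/\gamma$, the word $L^m$ then adds $m\gamma+O(\gamma^5)$ to $x$.

*Rectification.* Suppose that $x$ has the value $u$, where $-2\le u\le3/4$ and $|u|\ge\gamma/2$. We show how to set

$$y=\max(u,0)+O(\gamma^5) \tag{15}$$

while changing $x$ by only $O(\gamma^5)$.

The quadratic parts of $P$ and $N$ are nonzero elements of $\mathcal Q_1$ and $\mathcal Q_0$. By irreducibility, their pullbacks under $GL_2(\mathbb Z)$ span $\mathcal Q$, and pullback by $-I$ reverses signs. Hence some fixed product of conjugates of $P$ and $N$ has the expansion

$$z+k_0\,\big(0,\ y(x-y)\big)+O(|z|^3),$$

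where $k_0$ is a positive integer. Put $\eta=\gamma^8$. Contract both coordinates by $\eta$, apply this product, and expand again. An accurate run of this word acts as

$$z\mapsto z+k_0\eta\,\big(0,\ y(x-y)\big)+O(\eta^2),$$

because the displacements contribute only $O(\gamma^{25}\eta^{-1}\log(1/\eta))$.

Set $y=1+O(\gamma^5)$ and repeat the word $\gamma^{-10}$ times. Throughout, $x=u+O(\gamma^6)$. The difference $d=y-\max(u,0)$ obeys

$$d\ \leftarrow\ \big(1-k_0\eta(|u|+d)\big)\,d+O(\eta\gamma^6).$$

For $-\gamma/4\le d\le2$, the factor multiplying $d$ lies between $0$ and $1-k_0\eta\gamma/4$. This interval is therefore invariant, and it contains the starting value. At the end, $|d|\le2e^{-k_0/(4\gamma)}+O(\gamma^5)$, which proves (15).

*Fold.* Let $c\in(0,1/2]$ be a multiple of $\gamma$, and let $m\le1/\gamma$ be a positive integer. Shift $x$ by $-c$, rectify, apply $L^{-m}$, and shift back. Provided that the hypothesis of the rectification holds, the effect is

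$$\operatorname{Fold}(c,m):\qquad x\ \leftarrow\ x-m\max(x-c,\,0)+O(\gamma^4).$$

We now define $u_f$. For $j=n,n-1,\dots,1$, it performs the two operations

$$\operatorname{Fold}\big((4j-1)\gamma,\ 1\big),\qquad\operatorname{Fold}\big((4j-2)\gamma,\ 4j-1+4n-4f(j)\big).$$

It then shifts $x$ by $4n\gamma$.

Start in $\Pi_i$. In the stages $j>i$, the value of $x$ is more than $\gamma$ below both thresholds, so these stages move it by $O(\gamma^3)$ in total. In stage $i$, it exceeds the first threshold by at least $3\gamma/4-O(\gamma^3)$. The first fold sets $x=(4i-1)\gamma+O(\gamma^4)$, which erases the initial deviation from $4i\gamma$. The second fold sets

$$x=(4f(i)-4n)\gamma+O(\gamma^3).$$

This is more than $\gamma$ below all remaining thresholds. After the final shift, $x=4f(i)\gamma+O(\gamma^3)$ and $y=O(\gamma)$. This proves (1).

For $u_{\rm in}$, contract both coordinates by $\gamma^5$ and shift $x$ by $4\gamma$. For $u_{\rm out}$, use (1) to send accepting states to $\Pi_2$ and the others to $\Pi_1$. Then shift $x$ by $-6\gamma$ and multiply it by $1/(4\gamma)$.

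All these words have length polynomial in $1/\gamma$. The conjugating matrices in the rectification are applied only after contraction by $\eta$. At all other times, the formulas above bound both coordinates by 3 in absolute value. □

5.9. NETWORK STABILITY. We can now prove the main result.

THEOREM 5.9.1. *There are a second-order network with two sigmoidal state neurons over a finite alphabet $\Gamma$, and constants $W,c>0$, with the following property. For every DFA $M$ with $n\ge2$ states, over any alphabet, there is a block code of length at most $n^c$ under which every $W$-noisy copy of the network stably implements $M$.*

PROOF. Take $\theta$ and $t$ from Theorem 5.6.1. Let $u_\downarrow$ and $u_\uparrow$ be words of coordinate halvings and doublings with values $(t^2/2)I$ and $t^{-2}I$. Suppose that $\|v\|\le\epsilon\le\epsilon_0$, and let $z$ be a real point of $B_1$. By (10),

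$$[u_\downarrow]_{v^i}(z)=t^2\big(z/2+O(2^{-i}\epsilon)\big),\qquad[u_\uparrow]_{v^i}\big(h_i(z)\big)=z+O(2^{-i}\epsilon), \tag{16}$$

with absolute constants. Fix $\epsilon$ so small that both runs stay in $B_4$ and two further conditions hold. First, the left point in (16) always equals $h_i(z')$ for a real $z'\in B_1$. This is possible because $I-\xi_i$ is close to $I$. Second, the error terms on the right sum over all $i$ to less than $1/8$.

Apply Lemma 5.7.1 with this $\epsilon$, and decrease $W$ so that $W<\rho$. The network and $W$ are now fixed, without reference to any DFA.

Given $M$, choose $\gamma$ and the words of Lemma 5.8.1. Let $j$ be the least nonnegative integer with $C_02^{-j}\epsilon\le\gamma^{25}$. Then $j=O(\log n)$, and runs at level $j$ are accurate. For $a\in\Sigma$, let $f_a$ be the map of state indices given by $\delta(\cdot,a)$. Define

$$\alpha=u_\downarrow\ \theta(u_\downarrow)\cdots\theta^{j-1}(u_\downarrow)\ \theta^j(u_{\rm in}),$$

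$$\varphi(a)=\theta^j(u_{f_a}),$$

$$\omega=\theta^j(u_{\rm out})\ \theta^{j-1}(u_\uparrow)\cdots\theta(u_\uparrow)\ u_\uparrow,$$

and replace each gate by its input word from Lemma 5.7.1. Each application of $\theta$ multiplies lengths by at most a constant. The code therefore has length $n^{O(1)}$.

Fix a noisy copy, with its error tuple $v$ and its maps $\Psi_i$. Put

$$K_i=s^*+\rho\,\Psi_j(\Pi_i).$$

These sets are compact and disjoint, since $\Psi_j$ is an embedding. In the scaled coordinates, the initial state lies in $B_1$. By (13) and (16), the word $\theta^i(u_\downarrow)$ takes the image under $\Psi_i$ of a real point of $B_1$ to the image under $\Psi_{i+1}$ of another such point. The last factor of $\alpha$ then leads into $K_1$.

By (13) and Lemma 5.8.1(1), the block $\varphi(a)$ maps $K_i$ into the interior of $K_{f_a(i)}$.

The first factor of $\omega$ produces level-$j$ coordinates within $1/4$ of $(\pm1/2,0)$, with the plus sign exactly for accepting states. The remaining factors carry these coordinates back to level $0$, with a total change of less than $1/8$, by (16). The final value $S_1=1/2+\rho x$ therefore exceeds $1/2$ exactly when the DFA accepts. □

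The proof uses only the fact that the thirteen input words remain close to the gates. The theorem therefore also allows the discriminant function of each neuron to be replaced by any real-analytic function sufficiently close to $\sigma$ on the strip $|\operatorname{Im}u|<1$.

The result can also be expressed in the model of Barrington [1989]. A *program* over a network is a list of instructions. Each instruction reads a specified input bit and sends one of two specified words to the network.

COROLLARY 5.9.2. *Every language in nonuniform logarithmic space is recognized by programs of polynomial total length over the network of Theorem* 5.9.1*. The same programs work for all $W$-noisy copies.*

PROOF. Such a language has oblivious branching programs of polynomial width and length. Regard the maps that occur in one of them as the symbols of a DFA, and apply the theorem. □

The next proposition shows that one neuron, blocks of bounded length, or fluctuating errors would each make the theorem false. Its last part is the argument of Casey [1996] and Maass and Orponen [1998].

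PROPOSITION 5.9.3.

(1) *No network of the form* (1) *with one state neuron counts modulo 3 under a block code, even with exact weights.*

(2) *For any fixed network, some $n$-state DFA over two symbols has no code of length $o(n\log n)$.*

(3) *Fix a two-neuron network and $W\le1$. Suppose that it classifies encoded strings correctly when its biases may take new errors of size at most $W$ at every step. Then the minimal DFA has $O(W^{-2})$ states.*

PROOF. (1) With one neuron, every word acts as a monotone map. The square of a block is nondecreasing, so its orbits are monotone. The decision on $\alpha\,\varphi(a)^{2m}\,\omega$ can therefore change at most once as $m$ increases.

(2) Let one symbol permute the states cyclically, let the other act by an arbitrary map, and take $F=\{q_1\}$. This gives $n^n$ different languages, and a code determines the language.

(3) Consider a nonempty encoded prefix. By varying the biases at its last step, we can make the vector of net inputs fill a square of side $2W$. Squares belonging to inequivalent DFA states must be disjoint. All of them lie in a bounded region. □

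Under the fluctuating errors of part (3), the net inputs can also be rounded to a finite grid at every step. Programs over the network then have bounded width, and those of polynomial length recognize only languages in $NC^1$ [Barrington 1989].

5.10. COMPARISON WITH OTHER METHODS. Table I lists the resources used for an $n$-state DFA over a fixed alphabet.

TABLE I. RESOURCES OF DIFFERENT DFA ENCODINGS

| method | neurons | weight errors | steps per DFA symbol | one network for all DFAs |
|---|---|---|---|---|
| Indyk [1995]; Horne and Hush [1996] | $O(\sqrt n)$, hard-limiting | not analyzed | $O(1)$ | no |
| Omlin and Giles [1996] | $n+1$, sigmoidal | shrinking with $n$ at fixed weight strength | 1 | no |
| Siegelmann and Sontag [1995]; Kilian and Siegelmann [1996] | $O(1)$, analog | no tolerance proved | depends on the DFA | yes |
| Theorem 5.9.1 | 2, sigmoidal | a constant, in every weight and bias | $n^{O(1)}$ | yes |

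The first two methods store the transition table in the weights and read a symbol in constant time. Ours stores the table in the code and spends polynomial time on each symbol. Proposition 5.9.3(2) shows that such a cost is unavoidable for a fixed network, apart from the exponent.

5.11. OPEN PROBLEMS. We have not estimated $W$, $c$, or the size of $\Gamma$, and the values implicit in the proof are unlikely to be practical. It would be useful to know the best exponent, and whether two input symbols suffice.

The noisy copies agree on encoded strings, but they need not agree on other strings in $\Gamma^*$. We do not know whether all noisy copies of some sigmoidal network can accept one and the same nonregular language with no restriction on the input. A construction along the present lines would have to make the network check its own correcting words.

## 6. *Conclusion*

We have proved that two sigmoidal neurons, with weights known only to a fixed accuracy, can stably represent the states of any DFA. The input words that drive them have polynomial length and are the same for every choice of the errors. Each noisy copy places the states in its own small region of the plane, and the input never needs to know where that region is.

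Fixed and fluctuating errors thus have different consequences for analog memory. Fluctuating errors bound the number of usable states. Sufficiently small fixed errors can be overcome for any number of states, at a polynomial cost in time. The result concerns representation, and it makes no claim that the network or the codes can be learned.
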